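# Bundled A/B Tests with Fat Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effects of innovations add up, one experiment can carry many of them at once. We study a firm with $I$ ideas and $N$ noisy tests that may put any set of ideas in each test, choosing adaptively. Qualities are i.i.d., with negative mean and a density comparable to a power law with tail coefficient $\alpha>1$, $\alpha\neq2,3$. For $I^\epsilon\le N\le I$, the optimal expected gain equals, up to constant factors, the Cobb–Douglas function $I^{1-\gamma}N^\gamma$, where $\gamma=\min\{1,(\alpha-1)/\min(\alpha,2)\}$. With unlimited ideas, the best gain attainable with high probability has order $N$ if $\alpha>3$, order $N^{1/(\alpha-2)}$ if $2<\alpha<3$, and order $2^{N/(\alpha-1)}$ if $\alpha<2$. We also obtain an exact asymptotic for large nonadaptive designs with few tests per idea, under Student $t$ priors with $2<\alpha<3$. It is the production function of Azevedo et al. (2020), with the variance of idea quality in place of the variance of experimental noise.

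## 1 Introduction

Firms often have more candidate innovations than experiments. A product change can be cheap to propose, while each measurement takes an experimental arm, a regional market, or a week of traffic. One response is to discard most ideas untested. Another is to put many ideas in the same treatment, and take the bundle apart only if it does surprisingly well.

This paper asks how much a firm can gain from a limited number of tests when any such design is allowed. We start from the A/B testing problem of Azevedo, Deng, Montiel Olea, Rao and Weyl (2020), henceforth ADMRW. In their model payoffs are additive, and a budget of users is divided among ideas in advance. They show that every idea should be tested when the tail coefficient $\alpha$ of idea quality is below 3.

That result leaves the limits of experimentation open. Under additivity, nothing prevents one user from being exposed to every idea, so dividing the budget is a restriction on design. Tests also cannot respond to early results, and the threshold comes from sending the sample size of an idea to zero.[1] We remove these restrictions. A test has fixed precision and measures the total effect of any bundle, chosen in light of all earlier results.

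Our main results give the order of the best possible gain. They assume additive effects and i.i.d. qualities with negative mean and a power-law density.

| Tail coefficient | Expected gain, $I^\epsilon\le N\le I$ | High-probability gain, unlimited ideas |
|---|---|---|
| $\alpha>3$ | $N$ | $N$ |
| $2<\alpha<3$ | $I^{(3-\alpha)/2}N^{(\alpha-1)/2}$ | $N^{1/(\alpha-2)}$ |
| $1<\alpha<2$ | $I^{1/\alpha}N^{1-1/\alpha}$ | $2^{N/(\alpha-1)}$ |

An explicit strategy attains each entry, and no strategy improves on it by more than a constant factor.

Three conclusions follow. First, the threshold 3 does not depend on how ADMRW ration data. Above it, no design beats testing ideas one at a time by more than a constant factor. Below it, the advantage of bundling is unbounded. Second, there is another threshold at 2, below which the exponent $(\alpha-1)/2$ in their production function no longer describes the value of tests. Third, ideas and tests combine in Cobb–Douglas form,[2] and with free ideas and $\alpha<3$, tests have increasing returns.

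Section 2 sets out the model. Section 3 gives two constraints that every strategy obeys, and then the main theorems.[3] Section 4 discusses implications. Section 5 treats nonadaptive designs and expected gains with unlimited ideas. All proofs are in the Appendix.

[1] Azevedo et al. (2023) solve the problem with normal priors, and Sudijono et al. (2024) compute allocations for general priors. Schmit et al. (2019) study sequential tests when ideas are plentiful. In these models each observation concerns one idea. Wen et al. (2026) study the search for a good combination in a large factorial experiment. We know of no earlier result that determines the value of the A/B testing problem over all bundled designs.

[2] Houthakker (1955) and Jones (2005) derive Cobb–Douglas functions from Pareto distributions when quality is observed. Here the exponent reflects the difficulty of learning quality.

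[3] Pooled testing goes back to Dorfman (1943), and screening more factors than runs to Satterthwaite (1959) and Watson (1961). Our bisection strategies are versions of sequential bifurcation (Bettonvil and Kleijnen, 1997). The closest mathematics is in compressed sensing, where the goal is reconstruction. Gribonval et al. (2012) show the role of infinite variance under nonadaptive Gaussian designs. Arias-Castro et al. (2013) and Price and Woodruff (2013) bound the power of adaptive measurements. The latter treat a Gaussian part of the signal as noise, as does our Proposition 1. One of our constructions builds on the search of Indyk et al. (2011).

## 2 The Bundled A/B Testing Problem

### 2.1 Model

A firm has ideas $i=1,\dots,I$. Their unknown *qualities* $\Delta_i$ are i.i.d. with density $g$. The firm can run $N\ge1$ tests. In test $t$ it chooses a *bundle* $A_t\subseteq\{1,\dots,I\}$ and observes
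$$Y_t=\sum_{i\in A_t}\Delta_i+\sigma\varepsilon_t,$$
where $\sigma>0$ and the $\varepsilon_t$ are independent standard normals.

A *strategy* chooses each bundle as a measurable function of earlier outcomes and an independent random seed. After the last test it chooses, in the same way, a set $S$ of ideas to implement. The *gain* and the *production function* are
$$\Pi=\sum_{i\in S}\Delta_i,\qquad V(I,N)=\sup\mathbb E[\Pi],$$
with the supremum taken over all strategies.

### 2.2 Discussion

A test is whatever yields one number. If it is a single user, and bundles are singletons fixed in advance, we recover the ADMRW model with identical ideas and integer sample sizes. If it is an experimental arm, $N$ is the number of arms the firm can afford. We focus on $N\le I$, where the firm cannot measure every idea separately.

The substantive assumption is additivity, which we impose on tests as well as payoffs. It is demanding for large bundles. The results measure what is possible when interactions between ideas pose no obstacle. Like ADMRW, we ignore payoffs during testing.

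### 2.3 Assumptions and Notation

Throughout, $M\equiv\mathbb E[\Delta]<0$, and there are $c_1,c_2>0$ such that, for all real $\delta$,
$$c_1(1+|\delta|)^{-1-\alpha}\le g(\delta)\le c_2(1+|\delta|)^{-1-\alpha},\qquad\alpha>1,\quad\alpha\ne2,3.\tag{1}$$
This covers the shifted and scaled Student $t$ family estimated by ADMRW, for these values of $M$ and $\alpha$. Define
$$\beta=\min\{\alpha,2\},\qquad\gamma=\min\{1,(\alpha-1)/\beta\}.$$
Positive constants $c,C$ may change from line to line. They may depend on $g$, $\sigma$ and a fixed $\epsilon\in(0,1)$, but never on $I$, $N$ or the strategy. We write $u\asymp v$ if $cv\le u\le Cv$.

## 3 Theoretical Results

### 3.1 Two Constraints on Every Strategy

Although bundles can be arbitrarily large, each idea in a bundle is noise for the others. This creates a budget constraint. Let $p_i(\delta)$ be the probability that idea $i$ is implemented when its quality is $\delta$.

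**Proposition 1** (Limit to Detection). *There is a constant $C$, depending only on $g$, such that for every strategy and every $\delta$,*
$$\sum_{i=1}^I\Big(\sqrt{p_i(\delta)}-\sqrt{p_i(0)}\Big)^2\le CN(1+|\delta|)^\beta.$$

Thus one test can screen at most about $x^\beta$ ideas for an effect of size $x$, however precise the test is.

The second constraint arises because the firm cannot distinguish ideas that were always tested together.

**Proposition 2** (Limit to Isolation). *For a measurable function $\psi$, let $W_\psi=\sup_{k\ge0}\sum_{j\le k}\psi(\Delta_j)$ for an infinite i.i.d. sequence of qualities. Under every strategy, $\sum_{i\in S}\psi(\Delta_i)$ is at most a sum of $2^N$ nonnegative random variables, each stochastically dominated by $W_\psi$.*

### 3.2 Main Results: The Returns to Experimentation

The first theorem describes the production function.

**Theorem 1** (Production Function). *Fix $\epsilon\in(0,1)$. Under the assumptions of Section 2.3, uniformly over $I^\epsilon\le N\le I$,*
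$$V(I,N)\asymp I^{1-\gamma}N^\gamma.$$
*The upper bound holds for all $N\le I$, with a constant that depends only on $g$.*

A heuristic explains the exponent. To cover all ideas, bundles must have size $b=I/N$. The total quality of such a bundle fluctuates by about $b^{1/\beta}$, so an idea stands out when its quality exceeds $x=b^{1/\beta}$. These ideas are together worth about $Ix^{1-\alpha}$. That exceeds the order $N$ available from individual tests exactly when $\alpha<3$.

The heuristic omits the cost of finding out which idea made a bundle succeed. When $2<\alpha<3$, few bundles contain an outlier, so bisecting the promising ones is cheap. When $\alpha<2$, a constant fraction do, and bisection would cost about $\log b$ tests for each. The proof avoids this loss by letting many searches share the same tests.

The second theorem lets the firm draw as many ideas as it wants. Expected gains can then be driven by events of vanishing probability (Section 5.2), so we describe the gain that the firm actually realizes.

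**Theorem 2** (Unlimited Ideas). *Under the assumptions of Section 2.3, let*
$$\Gamma(N)=\begin{cases}N&\text{if }\alpha>3,\\ N^{1/(\alpha-2)}&\text{if }2<\alpha<3,\\ 2^{N/(\alpha-1)}&\text{if }1<\alpha<2.\end{cases}$$
*For each $\epsilon\in(0,1)$ there are $c,C>0$ such that the following hold for all sufficiently large $N$.*

1. *For every $I$ and every strategy, $\Pr\{\Pi\ge C\,\Gamma(N)\}\le\epsilon$.*
2. *For some $I$ and some strategy, $\Pr\{\Pi\ge c\,\Gamma(N)\}\ge1-\epsilon$.*

The two propositions explain the regimes. The firm can screen about $Nx^\beta$ ideas for effects of size $x$, and about $Nx^{\beta-\alpha}$ of them have such an effect. When $\alpha>2$ this supply runs out at $x=N^{1/(\alpha-2)}$. One discovery of that size beats $N$ ordinary ones if $\alpha<3$.

When $\alpha<2$ the supply never runs out, and isolation becomes the constraint. After $N$ halvings, an outlier from a bundle of $x^\alpha$ ideas still has $x^\alpha2^{-N}$ companions, which are harmful on average. They are worth implementing with it only if $x^{\alpha-1}$ is at most of order $2^N$.

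### 3.3 The Optimal Experimentation Strategy

**Corollary 1.** *Under the assumptions of Section 2.3:*

- *If $\alpha>3$ and $N\le I$, testing $N$ ideas individually attains a constant fraction of $V(I,N)$.*
- *If $\alpha<3$ and $I^\epsilon\le N\le I$, strategies that test only single ideas attain at most a fraction $C(N/I)^{1-\gamma}$ of $V(I,N)$. Any strategy attaining $V(I,N)/2$ puts at least $cI$ distinct ideas into tests, in expectation.*

So the advice to try many ideas under fat tails survives when tests are indivisible and scarce. The firm follows it by enlarging its bundles.

## 4 Implications

ADMRW estimate $\alpha=1.31$ at Bing, which lies in the third regime. At that value the exponent on tests in Theorem 1 is about 0.24, compared with $(\alpha-1)/2\approx0.16$ in their production function. The exponent on ideas is about 0.76. The rate $\Gamma(N)$ grows by a factor of about 9 with each test, although attaining it takes exponentially many ideas.

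The upper bound in Theorem 1 does not involve $\sigma$. Starting from any fixed noise level, making every test arbitrarily precise raises the optimal gain by at most a constant factor. When $\alpha<3$, the factor available from additional ideas has no such bound.

These are statements about orders of growth, and we have not optimized constants. Bing has far more users than ideas, so the results bear on such a platform only when experimental arms are the scarce resource.

## 5 Additional Results

### 5.1 Designs Fixed in Advance

Let $V^0(I,N)$ be the optimal expected gain when all bundles must be chosen before any outcome is seen. With $n$ tests per idea, define
$$F^0(n)=\lim_{I\to\infty}V^0(I,\lfloor nI\rfloor)/I.$$
By superadditivity, the limit exists and equals the supremum over $I$.

**Theorem 3** (Exact Value of Nonadaptive Designs). *Let quality have a shifted and scaled Student $t$ distribution with $2<\alpha<3$, negative mean and variance $v$. Write $g(\delta)\sim\alpha c_g|\delta|^{-1-\alpha}$. Let $f(n)$ be the expected gain from one idea after a normal signal with error variance $v/n$. Then $F^0(n)\ge f(n)$ for all $n>0$. For every $\sigma>0$, as $n\to0$,*
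$$F^0(n)\sim f(n)\sim\frac{\alpha c_g}{\alpha-1}\left(\frac{n}{(\alpha-1)\,v\log(1/n)}\right)^{(\alpha-1)/2}.\tag{2}$$

The function $f$ is the ADMRW production function with noise variance $v$, and the second equivalence follows from their Theorem 2. The first equivalence is the new statement. It gives a literal meaning to a sample size below one: many ideas share an observation, and each one's noise consists of the others. Comparing with Theorem 1, adaptivity is worth a factor of order $(\log(1/n))^{(\alpha-1)/2}$ for these priors.

### 5.2 Expected Gains with Unlimited Ideas

**Proposition 3.** *Under the assumptions of Section 2.3, let $V(\infty,N)=\sup_IV(I,N)$. If $\alpha>3$, then $V(\infty,N)\asymp N$. If $\alpha<2$, then $V(\infty,1)=\infty$. If $2<\alpha<3$, then*
$$c\,2^{(3-\alpha)N}\le V(\infty,N)\le CN^{\alpha-2}\,2^{(3-\alpha)N}.$$

In the middle regime, the optimal expected gain is therefore exponential in $N$, while the realized gain of every strategy is at most polynomial with high probability.

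## 6 Conclusion

With additive effects and power-law quality, the tail coefficient determines the returns to experimentation over all bundled designs. The threshold 3 decides whether bundling matters. The threshold 2 decides whether a firm with free ideas is limited by detecting outliers or by isolating them.

We leave open the cases $\alpha=2,3$, the sharp constants for adaptive designs, and the polynomial factor in Proposition 3. It would also be useful to know how much interaction between ideas these gains can tolerate.

## A Proofs

### A.1 Notation

Let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Given the seed, the likelihood of qualities $(\delta_i)$ after $t$ tests is
$$\prod_{u\le t}\phi_\sigma\Big(Y_u-\sum_{i\in A_u}\delta_i\Big).\tag{A.1}$$
This holds for adaptive strategies, since each bundle is determined by the seed and earlier outcomes.

Let $X_i=\Delta_i-M$. By (1), for $u\ge1$,
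$$\Pr\{u\le X\le2u\}\ge cu^{-\alpha},\qquad\mathbb E[|X|;|X|>u]\le Cu^{1-\alpha},\qquad\mathbb E\min\{X^2,u^2\}\le Cu^{2-\beta},$$
and the same bounds hold for $\Delta$.

*Splitting $X$ at $u$* means writing $X=X'+X''$, where $X'$ and $X''$ are $X\mathbf 1\{|X|\le u\}$ and $X\mathbf 1\{|X|>u\}$ minus their means. Apply the $L^2$ maximal inequality to sums of $X'$, and the weak $L^1$ maximal inequality to sums of $X''$. This gives
$$\Pr\Big\{\max_{k\le b}|X_1+\dots+X_k|\ge u\Big\}\le Cbu^{-\beta}\qquad(b\ge1,\ u>0),\tag{A.2}$$
the case $u<1$ being trivial.

To *confirm* a set at level $x\ge1$ is to test it once and implement it if $Y\ge x/2$. If its total quality $Z$ is negative, this requires $\sigma\varepsilon\ge x/2+|Z|$. The expected loss from a confirmation is therefore at most
$$\mathbb E[\sigma\varepsilon;\ \sigma\varepsilon\ge x/2]\le Ce^{-cx^2}.\tag{A.3}$$

Finally, fix $H>0$ with $\mathbb E[\Delta;\Delta\ge-H]\le M/2$, and let $\eta=|M|/4$.

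### A.2 Basic Results

*Proof of Proposition 1.* Suppose that $g\ge\pi\phi_s$ for some $\pi\in(0,1)$ and $s>0$.

**Step 1.** Generate the qualities as follows. Put each idea in a set $J$ independently with probability $\pi$. Draw its quality from $\phi_s$ if it is in $J$, and from $(g-\pi\phi_s)/(1-\pi)$ otherwise. Let $\mathcal D$ consist of the seed, the outcomes, the set $J$, and the qualities outside $J$.

By (A.1), given $\mathcal D$, the vector $(\Delta_i/s)_{i\in J}$ is normal with covariance $(\mathrm{Id}+P)^{-1}$, where $P$ is positive semidefinite of rank at most $N$. Write $m_i$ and $1-\ell_i$ for the mean and variance of coordinate $i$. The matrix $\mathrm{Id}-(\mathrm{Id}+P)^{-1}$ has rank at most $N$ and eigenvalues in $[0,1)$, so $\sum_{i\in J}\ell_i\le N$.

Let $\mathbb E_i$ denote expectation given $i\in J$. Using the laws of total expectation and variance,
$$\sum_{i=1}^I\mathbb E_i\ell_i\le N/\pi,\qquad\mathbb E_im_i=0,\qquad\mathbb E_im_i^2=\mathbb E_i\ell_i.\tag{A.4}$$

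**Step 2.** Fix $i$ and $\delta$, and let $u=\delta/s$. Given $i\in J$, further conditioning on $\Delta_i=\delta$ changes the law of $\mathcal D$ by the ratio of posterior to prior density,
$$L=(1-\ell_i)^{-1/2}\exp\left\{\frac{u^2}2-\frac{(u-m_i)^2}{2(1-\ell_i)}\right\}.$$
We claim that
$$1-\sqrt L\le-\tfrac12um_i+\tfrac34m_i^2+(u^2+2)\ell_i.$$
If $\ell_i\le1/2$, then $(1-\ell_i)^{-1}\le1+2\ell_i$, so
$$-\log L\le-um_i+\tfrac12m_i^2+\ell_i(u-m_i)^2\le-um_i+\tfrac32m_i^2+2\ell_iu^2.$$
The claim then follows from $1-\sqrt L\le-\frac12\log L$. If $\ell_i>1/2$, the right side of the claim is at least 1, because $|um_i|\le(u^2+m_i^2)/2$.

By the claim and (A.4),
$$\mathbb E_i(1-\sqrt L)^2=2\,\mathbb E_i(1-\sqrt L)\le2(u^2+3)\,\mathbb E_i\ell_i.$$
The strategy does not observe $J$, so $\sqrt{p_i(\delta)}$ is the $L^2$ norm of $\sqrt L\,\mathbf 1\{i\in S\}$ under $\mathbb E_i$. Compare it with the norm of $\mathbf 1\{i\in S\}$ by the triangle inequality, once at $\delta$ and once at 0. Summing over $i$ gives
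$$\sum_i\Big(\sqrt{p_i(\delta)}-\sqrt{p_i(0)}\Big)^2\le(4\delta^2/s^2+24)\,N/\pi.$$

**Step 3.** For $s\ge1$ we have $\phi_s(y)\le Cs^\alpha(s+|y|)^{-1-\alpha}\le Cs^\alpha g(y)$. So $\pi=cs^{-\alpha}$ is admissible. Take $s=1$ if $\alpha>2$, and $s=1+|\delta|$ if $\alpha<2$. □

**Lemma A.1.** *If $\psi(\Delta)$ is integrable with negative mean, every strategy satisfies*
$$\mathbb E\sum_{i\in S}\psi(\Delta_i)\le CN\left(1+\frac{\mathbb E|\psi(\Delta)|}{|\mathbb E\psi(\Delta)|}\right)\mathbb E\big[|\psi(\Delta)|(1+|\Delta|)^\beta\big].$$

*Proof.* For $p,p'\ge0$ and $\theta>0$,
$$|p-p'|\le2\sqrt{p'}\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2\le\theta p'+(1+1/\theta)(\sqrt p-\sqrt{p'})^2.$$
Hence $\mathbb E[\psi(\Delta)p_i(\Delta)]$ is at most
$$p_i(0)\big(\mathbb E\psi+\theta\,\mathbb E|\psi|\big)+(1+1/\theta)\,\mathbb E\Big[|\psi(\Delta)|\big(\sqrt{p_i(\Delta)}-\sqrt{p_i(0)}\big)^2\Big].$$
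Choose $\theta$ so that the first term vanishes, sum over $i$, and use Proposition 1. □

*Proof of Proposition 2.* Fix $w\in\{0,1\}^N$. For $0\le t\le N$, let $K_t$ be the set of ideas with $\mathbf 1\{i\in A_u\}=w_u$ for all $u\le t$. Let $K_{N+1}=K_N\cap S$. As $w$ varies, the sets $K_{N+1}$ partition $S$.

List the ideas in their original order. At each step $t=1,\dots,N+1$, reorder the initial segment $K_{t-1}$ so that $K_t$ comes first. Both the old and the new order are determined by the seed and $Y_1,\dots,Y_{t-1}$. Given these, (A.1) shows that the joint law of all qualities is invariant under permutations of $K_{t-1}$. So the reordering preserves the law of the listed qualities.

The final list is therefore i.i.d., and $K_{N+1}$ is an initial segment of it. Thus $\sum_{i\in K_{N+1}}\psi(\Delta_i)$ is at most the largest partial sum of an i.i.d. sequence, including the empty sum. □

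A *pool* is a list of $b$ ideas, and an *interval* is a set of consecutive ideas in it. Given $x\ge1$, the pool is *quiet off $i$* if $|\sum_{j\in A\setminus\{i\}}X_j|\le x/10$ for every interval $A$. It is *lucky* if it is quiet off some $i$ with $X_i\ge2x$.

**Lemma A.2.** *(a) There is $\theta_0\in(0,1]$ such that a pool with $b\le\theta_0x^\beta$ is lucky with probability at least $cbx^{-\alpha}$. (b) The probability that a pool is quiet off none of its ideas is at most $C(bx^{-\beta})^2$.*

*Proof.* (a) Apply (A.2) with $u=x/20$ to the ideas other than $i$. For small $\theta_0$, the pool is quiet off $i$ with probability at least $1/2$, independently of $X_i$. The events that it is quiet off $i$ and $X_i\ge2x$ are disjoint across $i$.

(b) Let $T$ be the first time the partial sums move $x/30$ or more from zero. Let $T'$ be the first later time they move $x/30$ or more from their value at $T$. By (A.2) and the strong Markov property, $\Pr\{T'\le b\}\le C(bx^{-\beta})^2$. If $T'>b$, the pool is quiet off $\min\{T,b\}$. □

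The *reading* from a test of an interval $A$ is $Y-|A|M$. Its error is *small* if $|\sigma\varepsilon|\le x/10$. In a pool that is quiet off $i$, a small error implies
$$\big|\text{reading}-X_i\mathbf 1\{i\in A\}\big|\le x/5.\tag{A.5}$$

A *bisection step* tests the left half of the current interval. It keeps that half if the reading is at least $x/2$, and keeps the right half otherwise. Under (A.5), the step retains $i$ whenever $X_i\ge4x/5$.

### A.3 Proof of the Main Theorems

#### A.3.1 Proof of Theorem 1

**Part 1: Upper Bound**

Call an idea *exposed* if it belongs to some bundle, and let $I'$ be the expected number of exposed ideas. By (A.1), an unexposed idea has posterior mean $M<0$, so we may remove it from $S$. Whether idea $i$ is exposed is independent of $\Delta_i$, because $\Delta_i$ affects no outcome before its first exposure. In particular, $\mathbb E\Pi\le I'\,\mathbb E\Delta^+$.

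If $\alpha>3$, Lemma A.1 with $\psi(\delta)=\delta$ gives $\mathbb E\Pi\le CN$ for every $I$.

If $\alpha<3$, take $x\ge1$ and $\psi(\delta)=\delta\,\mathbf 1\{-H\le\delta\le x\}$. Its mean is at most $M/2$, and $\delta\le\psi(\delta)+\delta\,\mathbf 1\{\delta>x\}$. Lemma A.1 gives
$$\mathbb E\Pi\le CNx^{1+\beta-\alpha}+CI'x^{1-\alpha}.\tag{A.6}$$
Use $I'\le I$ and set $x=(I/N)^{1/\beta}$. None of these constants involves $\sigma$.

**Part 2: Lower Bound for $\alpha>2$**

By (A.3), confirming a single idea at a large fixed level has positive expected gain, for any $\alpha$. Hence $V(I,N)\ge cN$. This settles $\alpha>3$, and also every case in which $I/N$ is bounded. From now on $I/N$ is large, and so is $N\ge I^\epsilon$.

Let $2<\alpha<3$. Take a pool whose size $b$ is a large power of two, and set $x=(b/\theta_0)^{1/2}$. *Screen* it as follows, starting from the whole pool. Test both halves of the current interval. Abandon the pool if neither reads at least $x$, and otherwise move to a half that does. If a single idea remains, confirm it at level $x$.

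**Lemma A.3.** *For large $b$, screening uses at most $2\log_2b+1$ tests, and at most a constant $C_0$ in expectation. It implements an idea of quality at least $x$ with probability at least $cx^{2-\alpha}$. Its expected gain is at least $cx^{3-\alpha}$.*

*Proof.* The first count is immediate. All errors are small with probability at least $1/2$, independently of the qualities. In that event, by (A.5), the outlier of a lucky pool is found and implemented. Lemma A.2(a) and (A.3) give the last two statements.

For the expected count, consider an interval of size $a\ge1$ and split each $X_j$ at $x$. Then
$$\mathbb E\Big|\sum X_j''\Big|\le Cax^{1-\alpha},\qquad\mathbb E\Big(\sum X_j'+\sigma\varepsilon\Big)^4\le C(ax^{4-\alpha}+a^2).$$
So the interval reads at least $x$ with probability at most $C(ax^{-\alpha}+a^2x^{-4})$.

Before confirmation each interval is tested at most once, so we may assign its error in advance. Screening moves to depth $j\ge1$ only if one of the $2^j$ intervals of size $b2^{-j}$ reads at least $x$. The expected number of tests is therefore at most
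$$3+C\sum_{j=1}^{\log_2b}\big(bx^{-\alpha}+2^{-j}b^2x^{-4}\big).$$
This is bounded because $b\le x^2$ and $\alpha>2$. □

Let $b$ be the largest power of two not exceeding $I/N$. Screen $\lfloor N/(4C_0)\rfloor$ disjoint pools in turn, starting a pool only if at most $N/2$ tests have been used. This respects the budget, since $2\log_2b+1\le N/2$.

By Markov's inequality each pool is started with probability at least $1/2$, independently of its own qualities and errors. The expected gain is at least $cNx^{3-\alpha}\asymp I^{1-\gamma}N^\gamma$.

**Part 3: Lower Bound for $\alpha<2$**

We first allow the firm a richer kind of test. A *weighted test* chooses integers $|a_i|\le Q$ and returns $\sum_ia_i\Delta_i$ plus a fresh normal error of variance $2(Q+1)\sigma^2$. The next claim converts weighted tests into bundles. Its geometry is that of codes with many disjoint recovery sets (see Fazeli et al., 2015).

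**Claim 1.** *Let $q\ge Q$ be prime. If a strategy with $I_0$ ideas and $N_0$ weighted tests has expected gain $U$, then $V(q^2I_0,4q^2N_0)\ge q^2U$.*

*Proof.* Run one copy of the strategy for each point of the plane $\mathbb F_q^2$, on disjoint groups of ideas. Fix $Q$ directions in the plane. Suppose first that each copy requests a test with nonnegative weights.

Run one ordinary test for each point, and one for each of the $Qq$ lines in these directions. Consider an idea with weight $a$ in copy $p$. Put it in the tests of the lines through $p$ in the first $a$ directions. Put it also in the tests of all points other than $p$ on those lines.

For each point $p'$, compute $\sum_{\ell\ni p'}Y_\ell-Y_{p'}$. If $p'=p$, the idea has coefficient $a$ in this expression. Otherwise its coefficient is zero, because at most one line joins $p$ to $p'$. So each copy receives its weighted sum, with error variance $(Q+1)\sigma^2$.

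Treating positive and negative weights separately doubles the variance and uses at most $4q^2$ tests. Errors are correlated across copies, but each copy's run has the correct law, which suffices for expectations. □

*Parameters.* Fix an integer $d\ge60$ with $d>20/\epsilon$. We will choose a large integer $B_0$, then a small $\theta\in(0,1)$, and then take the pool size $b$ large. Set
$$x=(b/\theta)^{1/\alpha},\quad B_{r+1}=B_r^2,\quad R=\min\{r:B_r^d\ge b\},\quad Q=B_R^5,\quad k=2^R.$$
For large $b$ we have $R\ge2$, $Q\le b^{10/d}\le x^{1/3}$ and $k\le C\log b$.

We search $k$ pools with $O(k)$ weighted tests. The search within a pool follows Indyk et al. (2011); see also Nakos et al. (2018) and Kunsch and Wnuk (2024). On its own it takes order $\log\log b$ tests. We share tests across pools by superposition and successive cancellation, a principle from communication theory (Cover, 1972).

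*The search within a pool.* Draw independent random signs $\xi_i$ and let $z_i=\xi_i\Delta_i/x$. For each stage $r=0,\dots,R$, give idea $i$ a label
$$(h_{r,1}(i),\dots,h_{r,d}(i))\in\{1,\dots,B_r\}^d,$$
and set $h_{r,0}(i)=1$. For $r<R$ the labels are independent and uniform. For $r=R$ they are fixed and distinct within each pool.

A *stage-$r$ cell* consists of the ideas in a pool that have given labels at all stages before $r$. The stage-0 cell is the whole pool. At stage $r$, the search holds a stage-$r$ cell $K$ and obtains estimates $\hat T_m$ of
$$T_m=\sum_{i\in K}h_{r,m}(i)z_i,\qquad m=0,\dots,d.$$
It stops if $|\hat T_0|<\frac14+\frac1{B_r}$. Otherwise it *passes*: it rounds each $\hat T_m/\hat T_0$, $m\ge1$, to the nearest integer and keeps the ideas with that label.

At most one idea $i$ remains after stage $R$. A final test with weight $Q$ on that idea, divided by $Q$, gives an estimate $\hat\Delta_i$. Set $\hat z_i=\xi_i\hat\Delta_i/x$, and implement $i$ if $\hat\Delta_i\ge x/2$.

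Call the stage-$r$ estimates *accurate* if $|\hat T_m-T_m|\le1/(40B_r)$ for all $m$. The *leader* of a nonempty cell is its idea with the largest $|z_i|$. For a given pool, let $\rho_r$ be the largest absolute value of $T_m$ with the leader's term removed, over all stage-$r$ cells and all $m$.

**Claim 2.** *Suppose a search passes stage $r$. Suppose also that, at every stage $s\ge r$ that it reaches, its estimates are accurate and $\rho_s\le1/(40B_s)$. Then it ends with the leader of its stage-$r$ cell.*

*Proof.* The cell is nonempty, since otherwise $|\hat T_0|<1/4$. Let $i$ be its leader. While the current cell contains $i$, that idea remains the leader, and
$$|\hat T_m-h_{s,m}(i)z_i|\le1/(20B_s).$$
At $s=r$ this gives $|z_i|\ge\frac14+\frac{19}{20B_r}$. At $s>r$ it then gives $|\hat T_0|\ge\frac14+\frac1{B_s}$, so the search passes. At each of these stages,
$$\left|\frac{\hat T_m}{\hat T_0}-h_{s,m}(i)\right|\le\frac{4(1+B_s)}{20B_s}<\frac12,$$
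so $i$ is kept. □

*Sharing tests.* To estimate $T_m$ at stage $r$, a search requests weights $B_r^4h_{r,m}(i)\xi_i$ on its cell. These are at most $Q$ in absolute value. Stages 0 and $R$ get their own tests, whose outcomes are divided by $xB_r^4$. Stage 0 is done for all pools at the outset.

Let $D_r=2^{R-r}-1$. Pool $j\in\{1,\dots,k\}$ is scheduled to run stage $r\ge1$ at date $j-D_r$, and its final test at date $j$. Stages $1,\dots,R-1$ are *shared*. At each date and for each $m$, one test carries the requests of all searches at odd shared stages. A second test carries those at even shared stages.

A search at stage $r$ extracts its estimate from a shared test as follows.

1. Divide the outcome by $x$.
2. For each search that was at a higher stage $s$ in that test and ended with an idea $i$, subtract $B_s^4h_{s,m}(i)\hat z_i$.
3. Divide by $B_r^4$.

This can be done in time. If the test is at date $t$, the higher searches finish by date $t+D_{r+1}$. The estimate is not needed until date $t+D_r-D_{r+1}=t+D_{r+1}+1$.

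There are at most $2k$ dates, so $N_0=7(d+1)k$ weighted tests suffice. Let $\mathcal E$ be the event that all their errors are at most $x$ in absolute value. By Chebyshev's inequality, $\Pr(\mathcal E)\to1$ as $b\to\infty$.

Now fix an idea $i_0$ and a value $\delta\in[x,2x]$. In Claims 3–5, all probabilities are conditional on $\Delta_{i_0}=\delta$. For a given pool, let $\|z\|$ be the Euclidean norm of its entries, and define
$$\Lambda=\max\Big\{\|z\|,\ \max_{1\le r\le R}B_r^6\rho_r\Big\}.$$

**Claim 3.** *For large $B_0$, every pool satisfies $\Pr\{\Lambda>u\}\le C_1/u$ for $u\ge1$, where $C_1$ depends only on $g$.*

*Proof.* In a cell $K$ with leader $i^*$,
$$\Big(\sum_{i\in K\setminus\{i^*\}}z_i^2\Big)^2\le\sum_{i\in K}z_i^2\sum_{i'\in K\setminus\{i\}}z_{i'}^2.$$
Two distinct ideas share a stage-$r$ cell with probability at most $B_{r-1}^{-d}\le B_r^{-30}$. Averaging first over signs, using $\mathbb E(\sum a_i\xi_i)^4\le3(\sum a_i^2)^2$, and then over labels, we get
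$$\mathbb E\Big[\sum_{r\ge1}(B_r^6\rho_r)^4\ \Big|\ \text{qualities}\Big]\le3(d+1)\|z\|^4\sum_{r\ge1}B_r^{24+4-30}\le\|z\|^4.$$
Therefore $\Pr\{\Lambda>u\}\le\mathbb E\min\{1,\|z\|^2/u^2\}$. By subadditivity, this is at most
$$\frac4{u^2}+b\,\mathbb E\min\Big\{1,\frac{\Delta^2}{x^2u^2}\Big\}\le\frac4{u^2}+C\theta u^{-\alpha}.\qquad□$$

Say that a search *errs* at stage $r$ if it reaches that stage and its estimates are not accurate. Let $e_r$ be the largest probability, over pools, that $\mathcal E$ holds and the search errs at stage $r$.

**Claim 4.** *For large $B_0$, we have $e_0=e_R=0$, and $e_r\le(r+1)C_1/B_r$ for $1\le r<R$.*

*Proof.* On $\mathcal E$, unshared estimates have error at most $B_r^{-4}$, which gives the first statement. Consider a shared stage $r$. Suppose that $\mathcal E$ holds, together with the following conditions on the other pools scheduled in the same test.

- (i) Each pool at a lower stage has $\Lambda\le B_r$.
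- (ii) Each pool at a higher stage $s$ has $\Lambda\le B_{s-1}$ and errs at no stage from $s-1$ on.

By (i), a lower stage $s\le r-2$ contributes at most $2B_s^5B_r$ in absolute value to the outcome divided by $x$. These contributions total at most $4B_{r-2}^5B_r=4B_r^{9/4}$.

A search that takes part at a higher stage $s\ge r+2$ has passed stage $s-1$. By (ii), it has $\rho_{s'}\le B_{s'}^{-5}$ for all $s'\ge s-1$. By Claim 2, it ends with the leader of its stage-$(s-1)$ cell, which also leads its stage-$s$ cell. After the subtraction it leaves a residual of at most
$$B_s^4\rho_s+B_s^5/Q\le B_s^{-1}+(B_s/B_R)^5.$$
These residuals total at most 2. So the estimate has error at most $(4B_r^{9/4}+3)/B_r^4$, and is accurate for large $B_0$.

A union bound over the failures of (i) and (ii) now gives
$$e_r\le\frac{rC_1}{B_r}+\sum_{s>r}\Big(\frac{C_1}{B_s}+s\,e_s\Big).$$
For $s>r$ we have $1/B_s\le1/(B_rB_{s-1})$. Also $\sum_{s\ge2}(1+s+s^2)/B_{s-1}\le1$ for large $B_0$. The claim follows by downward induction on $r$. □

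**Claim 5.** *The constants can be chosen so that, for large $b$, idea $i_0$ is implemented with probability at least $1/2$.*

*Proof.* By Claims 3 and 4, choose $B_0$ so large that
$$\Pr\{\Lambda>B_1\}+\sum_re_r\le1/8$$
for the pool of $i_0$. Next take $\kappa\in(0,1)$ with $(d+1)(40B_0^2\kappa)^2\le1/8$.

The other entries of that pool have norm at most $\kappa$, except with probability $C\theta\kappa^{-\alpha}$. Choose $\theta$ to make this at most $1/8$. When their norm is at most $\kappa$, idea $i_0$ leads the pool. Chebyshev's inequality over the signs then gives $\rho_0\le1/(40B_0)$, except with probability $1/8$. Finally, $\Pr(\mathcal E^c)\le1/8$ for large $b$.

Outside these exceptional events the search passes stage 0, because $|z_{i_0}|\ge1$. By Claim 2 it ends with $i_0$. Then $\hat\Delta_{i_0}\ge x-x/Q\ge x/2$. □

*Completing the proof.* The final estimate $\hat\Delta_i$ has error variance at most $\sigma^2$, so (A.3) bounds the loss from each pool. By Claim 5, the weighted strategy has expected gain at least
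$$\tfrac12\,kb\,x\Pr\{x\le\Delta\le2x\}-kCe^{-cx^2}\ge ckx.$$
Take $b=\lfloor I/N\rfloor$ and a prime $q\in[Q,2Q]$. Claim 1 gives an ordinary strategy with $N_1=28(d+1)q^2k$ tests, at most $N_1b$ ideas, and expected gain at least $cN_1x$.

Since $d>20/\epsilon$, for large $b$ we have $N_1\le Cb^{20/d}\log b\le I^\epsilon\le N$. Run $\lfloor N/N_1\rfloor$ copies on disjoint ideas. They use at most $Nb\le I$ ideas, and their expected gain is at least $cNx\asymp I^{1/\alpha}N^{1-1/\alpha}$. □

#### A.3.2 Proof of Theorem 2

**Part 1: Upper Bound for $\alpha>2$**

For $y\ge1$, let
$$\psi_y(\delta)=\min\{\max\{\delta,-H\},y\}+\eta,\qquad\omega(y)=y^{\max\{3-\alpha,0\}}.$$
Since $\mathbb E\psi_y\le M/4$, Lemma A.1 gives
$$\mathbb E\sum_{i\in S}\psi_y(\Delta_i)\le CN\omega(y).\tag{A.7}$$

Given a strategy, append one test of the set $S$, with outcome $Y=\Pi+\sigma\varepsilon$. Fix $x\ge1$. For $y=2^jx$ with $j\ge0$, let
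$$E_y=\{Y\ge x,\ \ y\le\max\{x,|S|\}<2y\},\qquad Z_y=\sum_{i\in S}\psi_{(2H+1)y}(\Delta_i).$$
Suppose $E_y$ holds. If some idea in $S$ has quality above $(2H+1)y$, then $Z_y\ge(2H+1)y-H|S|\ge y$. Otherwise $Z_y\ge\Pi+\eta|S|$. In both cases,
$$Z_y\ge\min\{1,\eta\}\,y-\sigma|\varepsilon|.$$

Apply (A.7) to the strategy with $N+1$ tests that implements $S$ on $E_y$ and nothing otherwise. This yields $y\Pr(E_y)\le CN\omega(y)$. Summing over $j$,
$$\Pr\{\Pi\ge x\}\le2\Pr\{Y\ge x\}\le CN\omega(x)/x.$$
The right side is at most $\epsilon$ when $x$ is a large multiple of $\Gamma(N)$.

**Part 2: Upper Bound for $\alpha<2$**

Let $W=\sup_{k\ge0}\sum_{j\le k}\Delta_j$, and let $u\ge1$. Suppose the $k$th partial sum exceeds $u$, and let $m\ge0$ be minimal with $k\le2^mu$. Then $\sum_{j\le k}X_j\ge u+|M|k\ge c2^mu$. By (A.2),
$$\Pr\{W>u\}\le C\sum_{m\ge0}(2^mu)^{1-\alpha}\le Cu^{1-\alpha}.$$
By Proposition 2 and the subadditivity of $\min\{\cdot,x\}$, for $x\ge1$,
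$$\Pr\{\Pi\ge x\}\le2^N\,\mathbb E\min\{W,x\}/x\le C\,2^Nx^{1-\alpha}.$$
Again take $x$ to be a large multiple of $\Gamma(N)$.

**Part 3: Lower Bounds**

*Case $\alpha>3$.* Confirm $N$ ideas individually at a large fixed level, and apply the law of large numbers.

*Case $2<\alpha<3$.* Let $k=\lfloor\epsilon N/(4C_0)\rfloor$, and let $\lambda$ be a large constant. Let $b$ be the largest power of two for which $x=(b/\theta_0)^{1/2}$ satisfies $kx^{2-\alpha}\ge\lambda$. Then $x\asymp\Gamma(N)$. Screen $k$ pools, stopping if the budget runs out.

Consider the $k$ screenings run to completion. By Lemma A.3, they need more than $N$ tests with probability at most $\epsilon/4$. None implements an idea of quality at least $x$ with probability at most $e^{-c\lambda}$. Some negative idea is implemented with probability at most $k\Pr\{\sigma\varepsilon\ge x/2\}$, which tends to zero. So $\Pi\ge x$ with probability at least $1-\epsilon$.

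*Case $\alpha<2$.* Fix a large $\lambda$, then a small $\theta$, and let $k=\lceil\lambda/\theta\rceil$. Let $b$ be the largest power of two for which $x=(b/\theta)^{1/\alpha}$ satisfies
$$|M|\,b\,2^{k-N}\le x/2.$$
Then $x\asymp\Gamma(N)$, and $b\ge2^{N-k}$ for large $N$. Test each of $k$ pools once. Take the first that reads at least $x$, perform $N-k$ bisection steps on it, and implement the remaining interval.

Consider three events:

- Some idea has $X_i\ge2x$. This fails with probability at most $e^{-c\lambda}$.
- Every pool is quiet off some idea. By Lemma A.2(b), this fails with probability at most $Ck\theta^2$.
- All errors are small. This fails with probability at most $CN/x^2$.

The constants in these three bounds do not depend on $\lambda$ or $\theta$. So all three events hold with probability at least $1-\epsilon$, for suitable $\lambda,\theta$ and large $N$.

When they hold, (A.5) shows that some pool reads at least $x$. It also shows that the selected pool is quiet off an idea with $X_i\ge4x/5$. Bisection retains that idea, so
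$$\Pi\ge\tfrac45x-\tfrac1{10}x-|M|\,b\,2^{k-N}\ge x/5.\qquad□$$

### A.4 Additional Proofs

#### A.4.1 Proof of Corollary 1

The first statement follows from Parts 1 and 2 of the proof of Theorem 1. A strategy that tests only single ideas has $I'\le N$, so its expected gain is at most $N\,\mathbb E\Delta^+$. Theorem 1 then gives the stated fraction.

Now suppose $\alpha<3$ and $\mathbb E\Pi\ge V(I,N)/2$. If $I'\ge N$, use (A.6) with $x=(I'/N)^{1/\beta}$. If $I'<N$, use $\mathbb E\Pi\le I'\,\mathbb E\Delta^+$. In both cases $\mathbb E\Pi\le C(I')^{1-\gamma}N^\gamma$. Theorem 1 then forces $I'\ge cI$. □

#### A.4.2 Proof of Theorem 3

Here $\gamma=(\alpha-1)/2<1$. For a Student $t$ prior with negative mean and noise variance $v$, Theorem 2 of ADMRW states that
$$f'(n)\sim\tfrac12\alpha c_g\big[(\alpha-1)v\log(1/n)\big]^{-\gamma}n^{\gamma-1}\qquad(n\to0).$$
Integrating from $f(0+)=0$ gives $f\sim\zeta$, where $\zeta(n)$ is the last expression in (2).

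**Step 1: Lower bound.** Let $b=\lceil d/n\rceil$. Place $b^d$ ideas on the grid $\{1,\dots,b\}^d$ and test every axis-parallel line. This uses $db^{d-1}\le nb^d$ tests.

Estimate $\Delta_i$ by averaging $Y_\ell-(b-1)M$ over the $d$ lines through $i$. The error is $1/d$ times a sum of $d(b-1)$ distinct centered qualities and $d$ test errors. It is independent of $\Delta_i$, and it converges in law to $\mathcal N(0,v/n)$ as $d\to\infty$.

Implement ideas by the threshold rule that is optimal for this normal error. By dominated convergence, the expected gain per idea tends to $f(n)$. Thus $F^0(n)\ge f(n)$.

**Step 2: A budget constraint.** Write $\Delta_i=M+\sqrt{U_i}\,Z_i$, where the $Z_i$ are standard normal, the $U_i>0$ are i.i.d. with mean $v$, and all are independent. Fix a design, and let $a_i\in\{0,1\}^N$ list the tests containing idea $i$. Define
$$\Sigma=\sigma^2\mathrm{Id}+\sum_jU_ja_ja_j^\top,\qquad\lambda_i=a_i^\top(\Sigma-U_ia_ia_i^\top)^{-1}a_i.$$

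Reveal $(U_j)_{j\ne i}$ to the firm when it decides on idea $i$. The outcomes then amount to a normal signal of $\Delta_i$ with precision $\lambda_i$. So $\mathbb E\Pi\le\sum_i\mathbb Ef(v\lambda_i)$.

The Sherman–Morrison formula gives the following bound, familiar from multiuser communication (Tse and Hanly, 1999):
$$\sum_i\frac{U_i\lambda_i}{1+U_i\lambda_i}=\sum_iU_ia_i^\top\Sigma^{-1}a_i=N-\sigma^2\operatorname{tr}\Sigma^{-1}\le N.$$
Since $\lambda_i$ is independent of $U_i$, this implies
$$\sum_i\mathbb E\,\kappa(\lambda_i)\le N,\qquad\text{where }\ \kappa(\lambda)=\mathbb E\frac{U\lambda}{1+U\lambda}.$$

**Step 3: Upper bound.** The function $\kappa$ is continuous and strictly increasing, with $\kappa(\lambda)\sim v\lambda$ at zero. Hence $\varphi(u)=f(v\kappa^{-1}(u))$ is bounded and satisfies $\varphi\sim\zeta$ at zero.

The function $\zeta$ is increasing and concave near zero. So for each $\theta>0$ there are $u_0$ and $C_\theta$ such that
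$$\varphi(u)\le(1+\theta)\,\zeta(\min\{u,u_0\})+C_\theta u,$$
with an increasing and concave right side. Apply Jensen's inequality to the variables $\kappa(\lambda_i)$. For $n\le u_0$, it gives
$$F^0(n)\le(1+\theta)\zeta(n)+C_\theta n.$$
Since $n=o(\zeta(n))$ and $\theta$ is arbitrary, (2) follows. □

#### A.4.3 Proof of Proposition 3

The case $\alpha>3$ was established in the proof of Theorem 1.

**Lower bounds.** Let $\alpha<3$. Take a pool of size $b$, a power of two, and a large $x$ such that
$$2^{N-1}\le b\le\theta_0x^\beta,\qquad|M|\,b\,2^{1-N}\le x.$$
Perform $N-1$ bisection steps and confirm the remaining interval at level $x$. If the pool is lucky and all errors are small, that interval has quality at least $9x/10$ and is implemented. By Lemma A.2(a) and (A.3), the expected gain is at least $cbx^{1-\alpha}$.

If $\alpha<2$, take $N=1$, $x=|M|b$ and $b\to\infty$. The gain is at least $cb^{2-\alpha}$, which is unbounded.

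If $2<\alpha<3$ and $N$ is large, take $x=(b/\theta_0)^{1/2}$ with $b$ as large as the constraints allow. Then $x\asymp2^N$, and the gain is at least $c\,2^{(3-\alpha)N}$.

**Upper bound for $2<\alpha<3$.** Let $\chi(\delta)=(\delta-x)^+-\eta$, so that $\delta\le\psi_x(\delta)+\chi(\delta)$. For large $x$, $\mathbb E\chi\le-\eta/2$ and $\operatorname{Var}\chi\le Cx^{2-\alpha}$.

Kingman (1962) shows that a random walk whose steps have mean $\mu<0$ and finite variance $s^2$ has expected supremum at most $s^2/(2|\mu|)$. Hence $\mathbb EW_\chi\le Cx^{2-\alpha}$. By (A.7) and Proposition 2,
$$V(\infty,N)\le CNx^{3-\alpha}+C\,2^Nx^{2-\alpha}.$$
For large $N$, set $x=2^N/N$. Since $V(\infty,N)$ is positive and nondecreasing in $N$, adjusting the constants covers the remaining values. □
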